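\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Rate-optimal maximum likelihood estimation of lifetime risks\\
from competing risks current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifetime risk of a cause is the limit of its cumulative incidence function. It is thus a
boundary value of a monotone function, a type of parameter for which nonparametric maximum
likelihood is usually inconsistent. We show that for competing risks current status data, with
finite event times and independent observation times, maximum likelihood is instead optimal up to
constants. For every sample size and all distributions of the event and the observation time, its
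expected total variation error is within a factor of the two-point lower bound at those
distributions, and the factor depends only on the number of causes. The estimator is also minimax,
up to an absolute constant, over every class with a given overall survival function. The
observation times may be continuous, discrete, or grouped with unknown distribution within groups.
Under regular variation and tail balance conditions we derive the limiting distribution, which is
normal in one regime and is determined by a new system of Brownian processes in the other. We also
give confidence intervals that are valid in finite samples and whose length adapts to the unknown
minimax rate.
\end{abstract}

\noindent\emph{Some key words:} Adaptive estimation; Competing risk; Confidence interval; Current
status data; Lifetime risk; Limiting distribution; Nonparametric maximum likelihood estimator.

\section{Introduction}

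Suppose that every member of a population eventually experiences an event, from one of $K$ causes.
The most basic summary of such a population is the proportion due to each cause, which we call the
lifetime risk. For the menopause survey analysed by \citet{KP}, for instance, one would like to
know what fraction of women reach menopause through an operation. A cross-sectional survey records
only the age of each subject, whether the event has happened, and if so its cause. The oldest
subjects are nearly unbiased for the lifetime risks, but there are few of them. Younger subjects
are plentiful, but over-represent the causes that act early.

The nonparametric maximum likelihood estimator of the cumulative incidence functions $F_k$ goes
back to \citet{HSL} and \citet{JLH}. The latter also proposed a naive estimator that treats each
cause separately. \citet{GMWa,GMWb} found the $n^{1/3}$ rate and the limiting distribution of both
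estimators, under smoothness conditions, at times $t$ with $0<F_k(t)<F_k(\infty)$. \citet{Malov}
obtained a uniform rate for the maximum likelihood estimator, which for $K\ge2$ applies to
intervals ending before the end of the support. \citet{MH} proved asymptotic normality at rate
$n^{1/2}$ when the observation times are discrete or grouped. Their theorem reaches the lifetime
risks when there is a last observation time which is a regular point in their sense and by which
all subjects have failed. They also showed that the theories for continuous and discrete times are
quite different, and that grouping generally makes the $F_k$ unidentifiable. Lifetime risks have
the same meaning in all three of their models. One may therefore ask for a single theory that
covers them.

There is reason to expect maximum likelihood to fail here. Monotone estimators overshoot at the
boundary, and are usually repaired by a penalty or by moving a suitable distance inwards
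\citep{WS,KL}. For the related problem of estimating a cure rate from current status data,
\citet{ST} showed that the maximum likelihood estimator is inconsistent and proposed averages
beyond a cut-off. The naive estimator of a lifetime risk fails in the same way.

We show that the full maximum likelihood estimator needs no repair. Theorem~\ref{th:oracle}
compares it with the proportions among the $m$ oldest subjects, for all cut-offs $m$ at once.
Theorem~\ref{th:minimax} shows that it attains the minimax risk up to an absolute constant, even
against estimators that know the overall survival function and the observation time distribution.
Our main result, Theorem~\ref{th:local}, shows that it is optimal at each individual distribution
and each sample size, up to a factor depending only on $K$. These results involve no smoothness
conditions, tuning parameters or logarithmic losses. Section~\ref{sec:limit} gives limiting
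distributions under conditions on the tails, and \S\ref{sec:ci} gives confidence intervals.

The proofs start from the characterization of the estimator in \citet[Proposition 2.6]{GMWa}. A
first step is an exact, finite-sample counterpart of two inequalities that
\citet[Proposition 2.5 and Corollary 2.6]{GMWb} proved for their limiting process. The use of a
hardest two-point problem as a benchmark follows \citet{DL} and \citet{CL}. All proofs are in the
Appendix.

\section{Models}

\subsection{Exact observation times}

Let $X\in\R$ be the event time and $Y\in\{1,\dots,K\}$ its cause, with $K\ge2$. Since $X$ is
finite, there is no cured fraction. Write
\[
 F_k(t)=\pr(X\le t,Y=k),\qquad \pi_k=\pr(Y=k),\qquad R_k(t)=\pi_k-F_k(t),\qquad S(t)=\pr(X>t).
\]
A subscript $+$ denotes a sum over $k=1,\dots,K$, so that $S=R_+$. Positive and negative parts are
written $x^+$ and $x^-$. The observation time $C$ is independent of $(X,Y)$ and has an arbitrary
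distribution $G$. We observe $n$ independent copies of $(C,\Delta)$, where
$\Delta_k=1(X\le C,Y=k)$ for $k\ge1$ and $\Delta_0=1(X>C)$. The parameter is
$\pi=(\pi_1,\dots,\pi_K)$, and the loss is $d(\pi,\pi')=\frac12\sum_k|\pi_k-\pi_k'|$.

Let $\hat F$ maximize
\[
 \sum_{i=1}^n\Big[\sum_{k=1}^K\Delta_k^i\log F_k(C_i)+\Delta_0^i\log\{1-F_+(C_i)\}\Big]
\]
over all distributions of $(X,Y)$, and put $\hat\pi_k=\hat F_k(\infty)$. If $\hat F$ has mass
beyond the largest observation time, the likelihood does not determine how this mass is divided
among the causes. Our results hold for every measurable choice of maximizer.

The difficulty of the problem will be described by the distribution functions
\[
 \varphi(\delta)=\pr\{S(C)\le\delta\},\qquad \varphi_k(\delta)=\pr\{R_k(C)\le\delta\}.
\]
They measure how often a subject is seen at an age when little risk remains.

\subsection{Grouped observation times}\label{sec:grouped}

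In the grouped model of \citet{MH}, the status is determined at time $C$, but only a
representative point of the interval $I$ containing $C$ is recorded. Assume that each bounded set
meets finitely many intervals. As those authors show, the data then follow the exact model with a
discrete observation time, and with $F_k$ replaced by $H_k(I)=E\{F_k(C)\mid C\in I\}$.

Regard $H_k$ as a step function with jumps at the representative points. If there is no last
interval, it tends to $\pi_k$. Otherwise, add a jump after the last representative point that
brings it up to $\pi_k$. This gives an exact model with the same data distribution, the same
maximum likelihood estimator and the same lifetime risks. Our upper bounds and limit theorems
therefore apply to grouped data, with $R_k$ and $S$ replaced by their averages over the intervals.
The lower bounds apply provided that $G$ is unknown within the intervals, since it may then be
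concentrated on the representative points. From now on we use the notation of the exact model.

\section{Finite-sample behaviour of the estimators}

\subsection{An oracle inequality}

Number the subjects from oldest to youngest, so that $C_1\ge\dots\ge C_n$, breaking ties without
reference to $\Delta$. The cut-offs that do not split a tie form the set
\[
 \cN=\{0,n\}\cup\{m:1\le m<n,\ C_m>C_{m+1}\}.
\]
Let $A_k(m)=\sum_{i\le m}\Delta_k^i$ for $k=0,\dots,K$. For $k\ge1$ let $D_k=A_k^*-A_k$, where
$A_k^*$ is the least concave majorant of $A_k$ on $\{0,\dots,n\}$.

\begin{theorem}\label{th:oracle}
For every data set and every $m\in\cN$,
\begin{equation}\label{eq:basic}
 \sum_{k=1}^K\{A_k(m)-m\hat\pi_k\}^+\le D_+(m).
\end{equation}
For all $n$, $K$, $F$ and $G$,
\begin{equation}\label{eq:oracle}
 E\{d(\hat\pi,\pi)\mid C_1,\dots,C_n\}\le\min_{m\in\cN,\,m\ge1}
 \Big\{\frac1m\sum_{i=1}^mS(C_i)+\frac92\sum_{k=1}^K\Big(\frac{\pi_k}{m}\Big)^{1/2}\Big\}.
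\end{equation}
\end{theorem}

The first term in \eqref{eq:oracle} is the total absolute bias of the proportions $A_k(m)/m$, and
the second is a bound on their stochastic error. The estimator balances the two without being
given a cut-off.

\subsection{Optimality of the maximum likelihood estimator}

Let $\mathcal F(S)$ be the set of all $F=(F_1,\dots,F_K)$ with overall survival function $S$, and
define
\[
 \delta_n=\inf\{\delta>0:\ \delta\ge1\ \text{ or }\ n\delta^2\varphi(\delta)\ge K\}.
\]

\begin{theorem}\label{th:minimax}
For all $n$, $K$, $S$ and $G$,
\[
 \frac{\delta_n}{160}\le\inf_{\bar\pi}\sup_{F\in\mathcal F(S)}E_F\,d(\bar\pi,\pi)
 \le\sup_{F\in\mathcal F(S)}E_F\,d(\hat\pi,\pi)\le8\delta_n,
\]
where the infimum is over all estimators, including those that depend on $S$ and $G$.
\end{theorem}

For fixed $K$, $S$ and $G$, the minimax risk therefore tends to zero if and only if
$\varphi(\delta)>0$ for all $\delta>0$. It is of order $n^{-1/2}$ if and only if $\varphi(0)>0$.

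A particular $F$ can be much easier than the worst member of $\mathcal F(S)$, because some causes
may be rare and others may be exhausted early. Each cause then calls for its own cut-off. Define
\[
 \omega_n=\max_{1\le k\le K}\ \inf\{\delta>0:\ \delta\ge\pi_k\ \text{ or }\
 n\delta^2\varphi_k(\delta)\ge\pi_k(1-\pi_k+\delta)\}.
\]

\begin{theorem}\label{th:local}
There is a constant $c_K$, depending only on $K$, such that the following hold for all $n$, $F$
and $G$.
\begin{enumerate}
\item[(a)] The maximum likelihood estimator satisfies $E_F\,d(\hat\pi,\pi)\le c_K\,\omega_n$.
\item[(b)] There is an $F'$, with lifetime risks $\pi'$, such that every estimator $\bar\pi$
satisfies
\[
 \max\{E_F\,d(\bar\pi,\pi),\ E_{F'}\,d(\bar\pi,\pi')\}\ge\omega_n/96 .
\]
\end{enumerate}
\end{theorem}

Thus a statistician who knows $G$, and is told that the truth is either $F$ or $F'$, cannot
guarantee an error of smaller order than the one that maximum likelihood achieves at $F$. No lower
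bound on the $\pi_k$ is needed. The constant $c_K$ given by our proof grows quickly with $K$, so
Theorems~\ref{th:oracle} and~\ref{th:minimax} are the relevant results when there are many causes.

\subsection{The naive estimator}

Suppose that $G$ is continuous and $\varphi(\delta)>0$ for all $\delta>0$, so that $\hat\pi$ is
consistent. The naive estimator of $F_k$ is the isotonic regression of $\Delta_k$ on $C$, and its
value at the largest observation time is $\max_{m\ge1}A_k(m)/m$. This equals one whenever
$\Delta_k^1=1$, an event whose probability tends to $\pi_k$. The naive estimator is therefore
inconsistent for every $\pi_k\in(0,1)$. Maximum likelihood avoids this because an overshoot for
one cause must be paid for by the others. We do not study truncated or penalized versions of the
naive estimator.

\section{Limiting distributions}\label{sec:limit}

In this section $K$, $F$ and $G$ are fixed, and $\varphi(\delta)>0$ for all $\delta>0$. Let
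\begin{equation}\label{eq:eps}
 \eps_n=\inf\{\delta>0:\ \delta\ge1\ \text{ or }\ n\delta^2\varphi(\delta)\ge1\},\qquad
 \Sigma=\mathrm{diag}(\pi)-\pi\pi^{\mathrm T}.
\end{equation}
Recall that $\varphi$ is regularly varying at zero with index $\beta\ge0$ if
$\varphi(a\delta)/\varphi(\delta)\to a^\beta$ as $\delta\downarrow0$, for all $a>0$.

\subsection{The normal regime}

\begin{theorem}\label{th:normal}
Suppose that $\varphi$ is regularly varying at zero with index $0$, and that
$\varphi_k(\delta)/\varphi(\delta)\to1$ as $\delta\downarrow0$ for every $k$. Then
$(\hat\pi-\pi)/\eps_n$ converges in distribution to $N(0,\Sigma)$. In particular, if
$\varphi_k(0)=\varphi(0)>0$ for all $k$, then $n^{1/2}(\hat\pi-\pi)$ converges in distribution to
$N\{0,\Sigma/\varphi(0)\}$.
\end{theorem}

In the last case the estimator behaves like the vector of proportions among the subjects seen
after the end of the support of $X$, although that end is unknown. When these subjects share one
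observation time, the covariance matrix agrees with that in \citet[Theorem 3]{MH}.

\subsection{The regularly varying regime}

When the index is positive, bias and noise are of the same order. The limit is described by the
following system.

\begin{lemma}\label{le:system}
Let $\gamma>0$, let all $\pi_k$ be positive, and let $a_1,\dots,a_K\ge0$ with $a_+=1$. Let $W$ be
a Brownian motion on $[0,\infty)$ with covariance matrix $\Sigma$, and put
$Z_k(z)=W_k(z)-a_kz^{1+\gamma}/(1+\gamma)$. Almost surely there is exactly one continuous function
$y:[0,\infty)\to\R^K$ such that, with
\[
 B_k(z)=\pi_k^{-1}\Big\{Z_k(z)-\int_0^zy_k(u)\,du\Big\},
\]
\begin{enumerate}
\item[(i)] each $y_k$ is nonincreasing, and $y_+(z)=-z^\gamma$;
\item[(ii)] $y_k$ is locally constant on $\{z:B_k(z)<\max_jB_j(z)\}$;
\item[(iii)] $\liminf_{z\to\infty}\|B(z)\|/z=0$.
\end{enumerate}
Each $y_k(0)$ has a nondegenerate distribution, and $y_k(0)\ge0$ if $a_k=0$.
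\end{lemma}

\begin{theorem}\label{th:rv}
Suppose that all $\pi_k$ are positive, that $\varphi$ is regularly varying at zero with index
$1/\gamma\in(0,\infty)$, and that $R_k(t)/S(t)\to a_k$ as $S(t)\downarrow0$ for every $k$. Then
$(\hat\pi-\pi)/\eps_n$ converges in distribution to the vector $y(0)$ of Lemma~\ref{le:system}.
\end{theorem}

Unlike the self-induced process of \citet{GMWb}, this system has a deterministic sum. In the
relevant range of ages the survival function is estimated with vanishing relative error, and only
its division among the causes remains uncertain. If $a_k=0$, so that cause $k$ is negligible among
the latest events, the limiting error for $\pi_k$ is nonnegative and hence not normal.

\section{Construction of confidence intervals}\label{sec:ci}

The limits above depend on tail parameters that are hard to estimate. These can be avoided by
choosing a cut-off from the survival indicators alone and then using the causes. Fix
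$\alpha\in(0,1)$ and a cause $k$. For $m\in\cN$ put
\[
 r(m)=\Big\{\frac{\log(4/\alpha)}{2A_+(m)}\Big\}^{1/2}+\frac{2\{A_0(m)+\log(2/\alpha)\}}{A_+(m)},
\]
with $r(m)=\infty$ if $A_+(m)=0$. Let $\hat m$ be the smallest minimizer of $r$. Let $J_k$ be the
intersection of $[0,1]$ with the interval $A_k(\hat m)/A_+(\hat m)\pm r(\hat m)$, and let
$J_k=[0,1]$ if no event is observed.

\begin{theorem}\label{th:ci}
For all $n$, $K$, $F$ and $G$, we have $\pr(\pi_k\in J_k)\ge1-\alpha$. The expected length of
$J_k$ is at most $c_\alpha\eps_n$, where $\eps_n$ is given by \eqref{eq:eps} and $c_\alpha$
depends only on $\alpha$. If $\alpha<1/4$, any interval for $\pi_k$ with coverage at least
$1-\alpha$ throughout $\mathcal F(S)$ has expected length at least $(1-4\alpha)\eps_n/40$ at some
member of $\mathcal F(S)$.
\end{theorem}

The constants in $r$ are conservative. The adaptation is to the minimax rate over
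$\mathcal F(S)$; we do not claim adaptation to $\omega_n$.

\section{Examples}

\subsection{Constant hazards}

Let the cause-specific hazards be positive constants with sum $\lambda$, and let $C$ be
exponential with rate $\mu$. Then $\varphi(\delta)=\delta^{\mu/\lambda}$ for $\delta\le1$, and
Theorem~\ref{th:rv} holds with $\eps_n=n^{-\lambda/(2\lambda+\mu)}$, $\gamma=\lambda/\mu$ and
$a_k=\pi_k$. Every exponent in $(0,1/2)$ occurs.

Grouping the ages into intervals of a fixed width changes $\varphi$ by at most a constant factor,
so by Theorem~\ref{th:minimax} the optimal rate is unchanged and is still attained. If instead all
ages above some value form one group, then $\varphi$ vanishes near zero and the minimax risk does
not tend to zero. Here rounding does not affect the rate, whereas an open-ended last age group
rules out uniformly consistent estimation.

\subsection{A rare late cause}

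Let $K=3$. Suppose that causes 1 and 2 are equally likely and act before all observation times,
that $\pi_3=n^{-1/4}$, and that $R_3(C)$ is uniform on $(0,\pi_3)$. The proportions among the $m$
oldest subjects have error of order $m^{-1/2}+\pi_3m/n$, which is at least of order $n^{-5/12}$
for every $m$. On the other hand, $\omega_n$ is of order
$\max\{n^{-1/2},(\pi_3^2/n)^{1/3}\}=n^{-1/2}$. By Theorem~\ref{th:local}, maximum likelihood
converges faster than these proportions do with the best common cut-off.

\appendix
\section*{Appendix: Proofs}

\subsection*{Preliminary lemmas}

For $1\le k\le K$ put $p_k(i)=\hat F_k(C_i)$ for $1\le i\le n$, $p_k(0)=\hat\pi_k$ and
$p_k(n+1)=0$. Let $p_0=1-p_+$. Then $p_k$ is nonincreasing for $k\ge1$, and
\begin{equation}\label{eq:p0}
 p_0(m)=\sum_{k=1}^K\{\hat\pi_k-p_k(m)\}
\end{equation}
is nondecreasing. Call $m$ a knot of cause $k$ if $p_k(m)>p_k(m+1)$. All knots lie in $\cN$. The
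maximized log likelihood is finite, so $p_k(i)>0$ whenever $\Delta^i_k=1$, for $k=0,\dots,K$. With
$0/0=0$, define for $0\le m\le n$
\[
 b_k(m)=\sum_{i\le m}\Big\{\frac{\Delta_k^i}{p_k(i)}-1\Big\}\quad(1\le k\le K),\qquad
 b_0(m)=-\sum_{i>m}\Big\{\frac{\Delta_0^i}{p_0(i)}-1\Big\}.
\]
Then
\begin{equation}\label{eq:incr}
 p_k(i)\{b_k(i)-b_k(i-1)\}=\Delta_k^i-p_k(i)\qquad(0\le k\le K,\ 1\le i\le n),
\end{equation}
and, because $p_k(i)\le\hat\pi_k$,
\begin{equation}\label{eq:Ab}
 A_k(m)-m\hat\pi_k\le\hat\pi_kb_k(m)\qquad(1\le k\le K).
\end{equation}

\begin{lemma}\label{le:kkt}
The following hold for $1\le k\le K$.
\begin{enumerate}
\item[(a)] For $m\in\cN$, $b_k(m)\le b_0(m)$, with equality at the knots of cause $k$.
\item[(b)] For $0\le m\le n$, $\sum_{j=0}^Kp_j(m)b_j(m)=\sum_{j=0}^Kp_j(m+1)b_j(m)=0$.
\item[(c)] For $m\in\cN$, $b_0(m)\ge0$.
\item[(d)] For $0\le m\le n$, $p_k(m)b_k(m)\ge-D_k(m)$.
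\end{enumerate}
Consequently, for $m\in\cN$,
\begin{equation}\label{eq:master}
 p_0(m)b_0(m)+\sum_{k=1}^Kp_k(m)b_k(m)^+=\sum_{k=1}^Kp_k(m)b_k(m)^-\le D_+(m).
\end{equation}
\end{lemma}

\begin{proof}
(a) This is the characterization of \citet{GMWa}; we include the argument. The log likelihood is a
function of the masses $p_k(m)-p_k(m+1)$, for $1\le k\le K$ and $m\in\cN$, which range over a
simplex. Its partial derivatives are
\[
 \sum_{i\le m}\Delta_k^i/p_k(i)+\sum_{i>m}\Delta_0^i/p_0(i)=n+b_k(m)-b_0(m).
\]
At a maximum, every positive mass has the largest partial derivative. The mass-weighted average of
the derivatives is $n$, since each subject contributes one. This proves (a).

(b) The two sums differ by $\sum_{k\ge1}\{p_k(m)-p_k(m+1)\}\{b_k(m)-b_0(m)\}$, which is zero by
(a). Summing \eqref{eq:incr} over $k$ shows that the first sum at $m$ equals the second at $m-1$.
The first sum vanishes at $m=0$, because $p_0(0)=0$ and $b_k(0)=0$ for $k\ge1$.

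(c) By (a), $b_0(m)$ is the largest of the $b_j(m)$, and by (b) a weighted average of these is
zero.

(d) We may assume $m\ge1$ and $p_k(m)>0$. Let $\{i_0+1,\dots,i_1\}$ be the maximal interval in
$\{1,\dots,n\}$ that contains $m$ and on which $p_k$ is constant. Then $i_1$ is a knot of cause
$k$, and $i_0$ is such a knot or zero. By (a) and (c), $b_k\ge0$ at both points. By
\eqref{eq:incr}, the function $i\mapsto p_k(m)b_k(i)-A_k(i)$ is affine on $[i_0,i_1]$. Hence
$p_k(m)b_k(m)$ is at least $A_k(m)$ minus the value at $m$ of the chord of $A_k$ over
$[i_0,i_1]$. This chord lies below $A_k^*$.

Finally, \eqref{eq:master} follows from (b) and (d).
\end{proof}

\begin{lemma}\label{le:gap}
Let $A$ be the partial sum process of $n$ independent Bernoulli variables with nonincreasing means
and with variances $s_1,\dots,s_n$, and let $D=A^*-A$. For integers $1\le N\le M\le n$ put
$\sigma^2=\sum_{i=1}^ns_{i\wedge M}/(N+i)^2$. Then
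\[
 E\,D(N)\le4N\sigma,\qquad E\max_{m\le M}\frac{D(m)}{N+m}\le4\sigma .
\]
If $s_i\le v$ for $i\le M$, then $\sigma^2\le v/N$.
\end{lemma}

\begin{proof}
By a monotone coupling, increase the variables with $i>M$ so that they have the same mean as the
$M$th. This leaves $A$ unchanged on $[0,M]$ and does not decrease $A^*$, so it suffices to treat
the new variables. Let $U=A-EA$ and $\zeta=\max_i|U(i)|/(N+i)$. The inequality of \citet{HR} gives
$\pr(\zeta\ge x)\le\sigma^2/x^2$, whence $E\zeta\le2\sigma$. The function $EA(i)+\zeta(N+i)$ is a
concave majorant of $A$. Thus $D(m)\le\zeta(N+m)-U(m)\le2\zeta(N+m)$, which gives both bounds. The
last claim follows from $\sum_{i\ge1}(N+i)^{-2}\le1/N$.
\end{proof}

Given the observation times, Lemma~\ref{le:gap} applies to each of $A_1,\dots,A_K$ and to any sum
of them. In particular,
\begin{equation}\label{eq:ED}
 E\{D_k(m)\mid C_1,\dots,C_n\}\le4(\pi_km)^{1/2}.
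\end{equation}

The next lemma refines \eqref{eq:master}. Except at one boundary point $M$, the causes preceding
$k$ enter the error term only through their sum, whose variance is small when they account for
most subjects. Let $D_{<k}=(A_1+\dots+A_{k-1})^*-(A_1+\dots+A_{k-1})$. Sums over $j<k$ start at
$j=1$.

\begin{lemma}\label{le:refined}
Let $M\in\cN$, $M\ge1$, and $1\le k\le K$. Let $h$ be affine and nonnegative on $[0,M]$, with
$b_j\le h$ on $\cN\cap[0,M]$ for $1\le j<k$. Then, for $m\in\cN\cap[0,M]$,
\[
 \hat\pi_kb_k(m)\le(\hat\pi_k+\dots+\hat\pi_K)h(m)+Q_k(m),
\]
where
\[
 Q_k(m)=D_{<k}(m)+\sum_{l>k}D_l(m)+\frac mM\sum_{j<k}D_j(M).
\]
\end{lemma}

\begin{proof}
We may assume $b_k(m)>h(m)$, and so $m\ge1$. Let $\{i_0+1,\dots,i_1\}$ be the maximal interval in
$\{1,\dots,M\}$ that contains $m$ and on which $p_1,\dots,p_{k-1}$ are all constant. For
$i_0\le i\le i_1$ put
\[
 w(i)=-\sum_{j<k}p_j(m)b_j(i)-\Big\{1-\sum_{j<k}p_j(m)\Big\}h(i).
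\]
With $i'=\max(i,i_0+1)$, Lemma~\ref{le:kkt}(b) gives
\begin{equation}\label{eq:w}
 w(i)=\sum_{l\in\{0,k,\dots,K\}}p_l(i')\{b_l(i)-h(i)\}.
\end{equation}
If an endpoint $i\in\{i_0,i_1\}$ is a knot of some cause $j<k$, then
$b_l(i)\le b_0(i)=b_j(i)\le h(i)$ for all $l$, so $w(i)\le0$. Otherwise the endpoint is $i_0=0$,
where $w(0)\le0$ by definition, or $i_1=M$, where $w(M)\le\sum_{j<k}D_j(M)$ by
Lemma~\ref{le:kkt}(d). By \eqref{eq:incr}, $w+\sum_{j<k}A_j$ is affine on $[i_0,i_1]$. Comparing
with chords, and using $(m-i_0)/(M-i_0)\le m/M$, we get
\[
 w(m)\le D_{<k}(m)+\frac mM\sum_{j<k}D_j(M).
\]
Now $\hat\pi_k\le p_k(m)+p_0(m)$ by \eqref{eq:p0}, and $b_0(m)\ge b_k(m)>h(m)$. Hence
\eqref{eq:w} and Lemma~\ref{le:kkt}(d) give
\[
 \hat\pi_k\{b_k(m)-h(m)\}\le w(m)-\sum_{l>k}p_l(m)\{b_l(m)-h(m)\}
 \le w(m)+\sum_{l>k}\{D_l(m)+\hat\pi_lh(m)\}.\qedhere
\]
\end{proof}

\subsection*{Finite-sample results}

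We use repeatedly that $E\{1/(N+1)\}\le1/(nq)$ if $N$ is binomial with parameters $n$ and $q$. The
conditions in the definitions of $\delta_n$, $\eps_n$ and $\omega_n$ are monotone in $\delta$, and
these three numbers are positive. By right-continuity, the conditions hold at $\delta_n$, $\eps_n$
and $\omega_n$ respectively.

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
Since $b_k(m)^+\le b_0(m)$, equation \eqref{eq:p0} shows that $\sum_k\hat\pi_kb_k(m)^+$ is at most
the left side of \eqref{eq:master}. Together with \eqref{eq:Ab} this proves \eqref{eq:basic}. Both
$\pi$ and $\hat\pi$ are probability vectors, so
\[
 d(\hat\pi,\pi)=\sum_k(\pi_k-\hat\pi_k)^+\le\sum_k\{\pi_k-A_k(m)/m\}^++D_+(m)/m .
\]
Given the observation times, $\pi_k-A_k(m)/m$ has mean $m^{-1}\sum_{i\le m}R_k(C_i)\ge0$ and
variance at most $\pi_k/m$. The mean of its positive part is at most its mean plus half its
standard deviation. Now sum over $k$ and use \eqref{eq:ED}.
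\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
For the upper bound assume $\delta_n<1$, and let $m=\#\{i:S(C_i)\le\delta_n\}\in\cN$. By
\eqref{eq:oracle}, the conditional risk is at most $\delta_n+\frac92\{2K/(m+1)\}^{1/2}$, and this
is trivially so if $m=0$. The expectation is at most
$\delta_n+\frac92[2K/\{n\varphi(\delta_n)\}]^{1/2}\le8\delta_n$.

For the lower bound we use Assouad's method \citep[Chapter 2]{Tsy}. Let $\delta=\delta_n/2$, so
that $\delta\le1/2$ and $n\delta^2\varphi(\delta)<K$. Let $J=\lfloor K/2\rfloor$. For
$\tau\in\{-1,1\}^J$ define
\begin{equation}\label{eq:cube}
 F_{2l-1}=\frac{1-S+\tau_l(\delta-S)^+/10}{2J},\qquad
 F_{2l}=\frac{1-S-\tau_l(\delta-S)^+/10}{2J}\qquad(1\le l\le J),
\end{equation}
and give any remaining cause probability zero. These functions are nondecreasing and define a
member of $\mathcal F(S)$.

Changing one sign alters two components, only where $S<\delta$, and by at most $\delta/(10J)$.
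There they are at least $1/(8J)$. The chi-squared divergence for one observation is therefore at
most $0.16\,\delta^2\varphi(\delta)/J$. The Kullback--Leibler divergence for the sample is at most
$0.16K/J\le0.48$, and by Pinsker's inequality the total variation distance is at most $1/2$.

Estimate $\tau_l$ by the sign of $\bar\pi_{2l-1}-\bar\pi_{2l}$, with zero counted as positive.
Under the uniform prior on $\tau$, each sign is wrong with probability at least $1/4$. Since
$\pi_{2l-1}-\pi_{2l}=\tau_l\delta/(10J)$, each wrong sign contributes at least $\delta/(20J)$ to
the loss. The Bayes risk is thus at least $\delta/80$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}(a)]
We write $\lesssim$ for inequality up to a factor depending only on $K$. Label the causes so that
$\pi_1\ge\dots\ge\pi_K$. Put $\delta=\omega_n$ and $e_k=(\pi_k-\hat\pi_k)^+$. We show by induction
on $k$ that $Ee_k\lesssim\delta$. This is trivial if $\pi_k\le\delta$, so assume $\pi_k>\delta$.

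\emph{Step 1: the cut-offs.} Let $v_1=1-\pi_1+\delta$ and $v_j=\pi_j$ for $j\ge2$. Then
$1\ge v_1\ge\dots\ge v_K$ and $v_k\ge\delta$. Let $N_j=\#\{i:R_j(C_i)\le\delta\}\in\cN$. For
$j\le k$ we have $n\delta^2\varphi_j(\delta)\ge\pi_j(1-\pi_j+\delta)\ge v_j/K$, because
$\pi_1\ge1/K$ and $\pi_j\le1/2$ for $j\ge2$. Hence $E\{v_j/(N_j+1)\}\le K\delta^2$. Put
\[
 M=N_1,\qquad N=\min(N_1,N_k),\qquad \rho=\delta+\sum_{j\le k}\{v_j/(N_j+1)\}^{1/2}.
\]
Then $E\rho\lesssim\delta$ and $\pr(N=0)\le2K\delta^2/v_k\le2K\delta$, so the event $N=0$ can be
ignored. In Steps 2 and 3 we fix observation times with $N\ge1$ and write $E_C$ for the
conditional expectation. Note that $(v_1/M)^{1/2}+(v_k/N)^{1/2}\lesssim\rho$.

\emph{Step 2: the error terms.} For $j\le k$ let $\xi_j=\max_{m\le M}Q_j(m)/(N+m)$. We claim that
\begin{equation}\label{eq:xi}
 E_C\,\xi_j\lesssim(v_j/N)^{1/2}+\rho .
\end{equation}
We apply Lemma~\ref{le:gap} to the three parts of $Q_j$. For $l>j$, the variance of $\Delta_l^i$
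is at most $\pi_l\le v_j$, which deals with $D_l(m)$. For $i\le M$ and any cause $l$, the variance
of $\Delta_l^i$ is at most $v_1$, so $E_CD_l(M)/M\le4(v_1/M)^{1/2}\lesssim\rho$. Finally,
$D_{<1}=0$, while for $j\ge2$ the variance of $\sum_{l<j}\Delta_l^{i\wedge M}$ is at most
\[
 1-\sum_{l<j}F_l(C_{i\wedge M})=\sum_{l\ge j}\pi_l+\sum_{l<j}R_l(C_{i\wedge M})
 \le K\pi_j+K\delta+\sum_{2\le l<j}\pi_l\,1(i>N_l).
\]
For $D_{<j}$ we therefore have $\sigma^2\le2Kv_j/N+\sum_{2\le l<j}v_l/(N_l+1)$. This proves
\eqref{eq:xi}.

\emph{Step 3: passing from common to rare causes.} Let $\mathcal E$ be the event
$\sum_{j<k}e_j\le\pi_k/2$. On $\mathcal E$ we have $\hat\pi_j\ge\pi_j/2$ for $j<k$, and
\[
 \hat\pi_j+\dots+\hat\pi_K=1-\sum_{l<j}\hat\pi_l\le(K+1)\pi_j\qquad(j\le k).
\]
Define $\theta_0=0$ and $\theta_j=2(K+1)\theta_{j-1}+2\xi_j/\pi_j$, a nondecreasing sequence.
Apply Lemma~\ref{le:refined} to causes $j=1,\dots,k-1$ in turn, with $h(m)=\theta_{j-1}(N+m)$.
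This shows that on $\mathcal E$ we have $b_j(m)\le\theta_j(N+m)$ for $m\in\cN\cap[0,M]$. Apply the
lemma once more, to cause $k$ at $m=N$, and use \eqref{eq:Ab}. On $\mathcal E$,
\[
 A_k(N)/N-\hat\pi_k\le2(K+1)\pi_k\theta_{k-1}+2\xi_k\lesssim\sum_{j\le k}\frac{\pi_k}{\pi_j}\,\xi_j .
\]
We have $(\pi_k/\pi_j)v_j^{1/2}\lesssim v_k^{1/2}$ for all $j\le k$. This is clear if $j\ge2$ or
$j=k$, and it follows from $\pi_1\ge1/K$ if $j=1<k$. By \eqref{eq:xi}, the last sum thus has
conditional mean $\lesssim\rho$. Moreover, for $i\le N$ the variable $\Delta_k^i$ has mean at
least $\pi_k-\delta$ and variance at most $v_k$, so
$E_C\{\pi_k-A_k(N)/N\}^+\le\delta+(v_k/N)^{1/2}\lesssim\rho$. Hence
$E_C\{e_k1(\mathcal E)\}\lesssim\rho$.

Outside $\mathcal E$ we have $e_k\le\pi_k\le2\sum_{j<k}e_j$. Therefore
$Ee_k\lesssim\delta+\sum_{j<k}Ee_j$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}(b)]
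Let $k$ attain the maximum defining $\omega_n$, and put $\delta=\omega_n/2$ and $\eta=\delta/12$.
Then $\delta\le\pi_k/2$ and $n\delta^2\varphi_k(\delta)<\pi_k(1-\pi_k+\delta)$. Let
$F_k'=\min(F_k,\pi_k-\eta)$. If $\pi_k<1$, put
\[
 F_j'=F_j\,(1-F_k')/(1-F_k)\qquad(j\ne k).
\]
The last ratio equals $\max\{1,(1-\pi_k+\eta)/(1-F_k)\}$ and is nondecreasing. If $\pi_k=1$, give
the difference $F_k-F_k'$ to one other cause instead. In both cases $F'$ defines a distribution of
$(X,Y)$, and $d(\pi,\pi')=\eta$.

The two conditional laws of $\Delta$ differ only where $R_k<\eta$. There, the sum of the squared
differences of the square roots of their probabilities is at most
\[
 \frac{2\eta^2}{\pi_k}+\frac{\eta^2}{1-\pi_k+\eta}\le\frac{3\eta\delta}{\pi_k(1-\pi_k+\delta)} .
\]
When $\pi_k<1$, this uses that all states other than $k$ are rescaled by a common factor. The
squared Hellinger distance between the two samples, without the factor $1/2$, is thus at most
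$3\eta/\delta=1/4$. Their total variation distance is at most $1/2$. By the triangle inequality,
the sum of the two risks is at least $\eta/2$, so the larger is at least $\eta/4=\omega_n/96$.
\end{proof}

\subsection*{Limiting distributions}

In this part $N=\eps_n^{-2}$. We have $\eps_n\to0$ and $n\eps_n^2\varphi(\eps_n)\ge1$ for large
$n$, while $na^2\eps_n^2\varphi(a\eps_n)<1$ for every $a\in(0,1)$. Under regular variation it
follows that $n\varphi(\eps_n)/N\to1$.

\begin{proof}[Proof of Theorem~\ref{th:normal}]
Choose $\eta_n\downarrow0$, with $\eta_n\le1$, so slowly that
$\varphi(\eta_n\eps_n)/\varphi(\eps_n)\to1$. Let $m=\#\{i:S(C_i)\le\eta_n\eps_n\}\in\cN$. Fix $k$
and $L>1$, and let $m'=\#\{i:R_k(C_i)\le2L\eps_n\}\ge m$. Both $m/N$ and $m'/N$ tend to one in
probability.

Given the observation times, the mean of $\Delta_k^i$ is at least $\pi_k-\eps_n$ for $i\le m$, at
most $\pi_k$ for all $i$, and at most $\pi_k-2L\eps_n$ for $i>m'$. Let $U$ be $A_k$ minus its
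conditional mean. Then for all $i$,
\[
 A_k(i)-A_k(m)-(\pi_k-L\eps_n)(i-m)\le U(i)-U(m)-(L-1)\eps_n|i-m|+2L\eps_n(m'-m).
\]
The maximum over $i$ of the left side is an upper bound for $D_k(m)$.

If $V_j$ is a sum of $j$ independent centred Bernoulli variables and $c>0$, then
$\exp\{8c(V_j-cj)\}$ is a supermartingale by the lemma of \citet{Hoe}. Its maximal inequality
gives $E\max_{j\ge0}(V_j-cj)\le1/(8c)$. Applying this on both sides of $m$, we find that
$\eps_nD_k(m)$ is bounded by $2L(m'-m)/N$ plus a nonnegative variable with mean at most
$1/\{4(L-1)\}$. As $L$ is arbitrary, $\eps_nD_k(m)=o_p(1)$.

By \eqref{eq:basic}, the positive parts of $\eps_n\{A_k(m)-m\hat\pi_k\}$ are $o_p(1)$. The sum of
these quantities over $k$ is $-\eps_nA_0(m)=o_p(1)$, so their negative parts are $o_p(1)$ as well.
Thus $\hat\pi_k=A_k(m)/m+o_p(\eps_n)$. The conditional bias of $A_k(m)/m$ is at most
$\eta_n\eps_n$ in absolute value, and the Lindeberg central limit theorem completes the proof.
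\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:system}]
Existence is obtained in the proof of Theorem~\ref{th:rv}. That argument covers all parameter
values: take $C$ uniform on $(0,1)$ and any $F$ with lifetime risks $\pi$ and
$R_k(t)=a_k(1-t)^\gamma$ for $t<1$ near $1$. Here we prove the other claims.

Let $y$ satisfy (i)--(iii), and put $Y_k(z)=\int_0^zy_k$. Since $W_+=0$, condition (i) gives
$\sum_k\pi_kB_k=0$, and so $\max_jB_j\ge0$. We first show that
\begin{equation}\label{eq:maj}
 Y_k\le V\quad\text{for every concave majorant $V$ of $Z_k$ on $[0,\infty)$.}
\end{equation}
On the closed set where $B_k=\max_jB_j$, which contains zero, we have $Y_k\le Z_k$. On each
complementary interval $Y_k$ is affine, which proves \eqref{eq:maj} on the bounded ones. On an
unbounded one, (iii) shows that the slope of $Y_k$ is $\lim_{z\to\infty}Z_k(z)/z$. This is at most
every slope of $V$, so \eqref{eq:maj} holds there too.

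Let $W_k^*$ be the least concave majorant of $W_k$, and let $\Gamma=\sum_k(W_k^*-W_k)$. Taking
$V=Z_k+W_k^*-W_k$ in \eqref{eq:maj} gives $\pi_kB_k\ge W_k-W_k^*$. Hence
$\sum_k\pi_k|B_k|\le2\Gamma$. For each $\eta>0$, the event
\begin{equation}\label{eq:tube}
 |W_k(z)|\le\eta(1+z)\quad\text{for all $z\ge0$ and all $k$}
\end{equation}
has positive probability, because $W(z)/(1+z)$ is a time-changed Brownian bridge. On this event
$\Gamma(1)\le4K\eta$. The sequence $2^{-j}\Gamma(4^j)$ is stationary and ergodic, since Brownian
scaling is ergodic. Therefore $\liminf_{z\to\infty}\Gamma(z)^2/z=0$ almost surely.

For uniqueness we integrate by parts, as in \citet[Lemma 2.17]{GMWb}. Let $(\tilde y,\tilde B)$ be
a second solution, and put $u=\frac12\sum_k\pi_k(B_k-\tilde B_k)^2$. Write $\nu_k=-dy_k$ and
$\tilde\nu_k=-d\tilde y_k$. These are nonnegative measures with $\nu_+=\tilde\nu_+$. We have
$u'=\sum_k(B_k-\tilde B_k)(\tilde y_k-y_k)$ and
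\[
 du'=\sum_k\pi_k^{-1}(\tilde y_k-y_k)^2\,dz+\sum_kB_k(\nu_k-\tilde\nu_k)
 +\sum_k\tilde B_k(\tilde\nu_k-\nu_k).
\]
By (ii), $\sum_kB_k\nu_k=(\max_jB_j)\nu_+\ge\sum_kB_k\tilde\nu_k$. The second sum is therefore
nonnegative, and by symmetry so is the third. Thus $u$ is convex with $u(0)=0$, and $u(z)/z$ is
nondecreasing. But $u$ is at most a constant times $\Gamma^2$, so $\liminf_{z\to\infty}u(z)/z=0$.
Hence $u=0$ and $y=\tilde y$.

For nondegeneracy, let $y^\circ$ be a deterministic continuous function that satisfies (i) and
equals $-az^\gamma$ for large $z$, and let $Y^\circ$ be its integral. By \eqref{eq:tube} and the
Cameron--Martin theorem, with positive probability $|Z_k-Y_k^\circ|\le\eta(1+z)$ for all $z$ and
$k$. On that event, \eqref{eq:maj} and $Y_+=Y_+^\circ$ give $|Y_k-Y_k^\circ|\le K\eta(1+z)$. By
(i), $y_k(0)-z^\gamma\le Y_k(z)/z\le y_k(0)$, and likewise for $y^\circ$. Hence
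\[
 |y_k(0)-y_k^\circ(0)|\le z^\gamma+K\eta(1+z)/z\qquad(z>0),
\]
so $y^\circ(0)$ is in the support of $y(0)$. One choice is $y^\circ=-az^\gamma$. For another, take
$k$ with $a_k>0$ and any $j\ne k$, subtract $(1-a_kz^\gamma)^+$ from component $k$, and add it to
component $j$. Thus no coordinate of $y(0)$ is constant.

Finally, if $a_k=0$, then $Y_k(z)/z\to0$ along a sequence by (iii), so $y_k(0)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rv}]
For each $x>0$, the count $\#\{i:S(C_i)\le x\eps_n\}$ belongs to $\cN$, and divided by $N$ it
tends to $x^{1/\gamma}$ in probability. So for each $z>0$ there is an $m_z\in\cN$, depending only
on the observation times, with $m_z/N\to z$. Also $S(C_{\lceil Nz\rceil})/\eps_n\to z^\gamma$,
uniformly on bounded subsets of $(0,\infty)$, in probability. Define
\[
 Z_{nk}(z)=\eps_n\{A_k(\lfloor Nz\rfloor)-\lfloor Nz\rfloor\pi_k\},\qquad
 y_{nk}(z)=\{p_k(\lfloor Nz\rfloor)-\pi_k\}/\eps_n .
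\]
The functional central limit theorem, applied given the observation times, shows that $Z_n\to Z$
in distribution, locally uniformly. By Chebyshev's inequality and monotonicity,
\begin{equation}\label{eq:A0}
 \eps_nA_0(\lfloor Nz\rfloor)\to z^{1+\gamma}/(1+\gamma)
\end{equation}
locally uniformly, in probability. We write $A_0(i,j]=A_0(j)-A_0(i)$.

\emph{Step 1: boundedness.} By \eqref{eq:oracle} with $m=m_1$, we have $\hat\pi-\pi=O_p(\eps_n)$.
For $m<m'$ in $\cN$, monotonicity of $p_0$ gives
\[
 p_0(m)\{b_0(m')-b_0(m)\}\le A_0(m,m']-p_0(m)(m'-m).
\]
Here $b_0(m')\ge0$, and $p_0(m)b_0(m)\le D_+(m)$ by \eqref{eq:master}. Hence
$p_0(m)(m'-m)\le A_0(m,m']+D_+(m)$. Taking $m=m_z$ and $m'=m_{2z}$, and using \eqref{eq:ED} and
\eqref{eq:A0}, we get $p_0(m_z)=O_p(\eps_n)$. By \eqref{eq:p0}, $y_n$ is bounded in probability on
compact sets. On the corresponding range $1/p_k(i)$ is monotone and tends uniformly to $1/\pi_k$.
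Summation by parts therefore gives, locally uniformly,
\begin{equation}\label{eq:Bn}
 \eps_nb_k(\lfloor Nz\rfloor)=\pi_k^{-1}\Big\{Z_{nk}(z)-\int_0^zy_{nk}\Big\}+o_p(1)
 \qquad(1\le k\le K).
\end{equation}
By Lemma~\ref{le:kkt}(a), it follows that $b_0=o_p(N)$ uniformly over all knots in $[0,LN]$, for
each fixed $L$.

\emph{Step 2: the sum is deterministic.} We show that $p_0(m)/\eps_n\to z^\gamma$ for $m=m_z$.

Let $z'>z$ and $m'=m_{z'}$. If $p_0(m)>0$, there is a knot of some cause strictly below $m$; let
$i_0$ be the largest. Then $p_0(i)\ge p_0(m)$ for $i>i_0$. Since $b_0(m')\ge0$,
\[
 p_0(m)\{m'-i_0-b_0(i_0)\}\le A_0(i_0,m'].
\]
By Step 1 and \eqref{eq:A0}, $p_0(m)/\eps_n\le(z')^\gamma+o_p(1)$.

Now let $0<z'<z<L$ and $m'=m_{z'}$. Let $i_1$ be the first knot in $[m,m_L]$, or $m_L$ if there is
none. Then $p_0(i)\le p_0(m)=p_0(i_1)$ for $i\le i_1$. Since $b_0(m')\ge0$,
\[
 p_0(m)(i_1-m')\ge A_0(m',i_1]-p_0(i_1)b_0(i_1).
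\]
If $i_1$ is a knot, the last product is $o_p(\eps_nN)$. Otherwise it is at most $D_+(m_L)$, by
\eqref{eq:master}. In both cases \eqref{eq:A0} gives
\[
 p_0(m)/\eps_n\ge(z')^\gamma-\eps_nD_+(m_L)/(L-z')-o_p(1).
\]
By \eqref{eq:ED}, the conditional mean of $\eps_nD_+(m_L)$ is at most $4(KL)^{1/2}+o_p(1)$. Let
$L\to\infty$, and then let $z'\to z$ in both bounds. This proves the claim. By monotonicity,
$y_{n+}(z)\to-z^\gamma$ locally uniformly on $[0,\infty)$, in probability.

\emph{Step 3: passage to the limit.} The increments of each $y_{nk}$ are bounded in absolute value
by those of $y_{n+}$. So $(Z_n,y_n)$ is tight, with continuous limits. Let $(Z,y)$ be a limit along
a subsequence. By Skorokhod's representation we may assume almost sure locally uniform convergence,
jointly with the processes in \eqref{eq:Bn}.

Condition (i) is clear. If $B_k(z)<B_j(z)$, then for large $n$ we have $b_k(m)<b_j(m)\le b_0(m)$ at
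all $m\in\cN$ with $m/N$ in a fixed neighbourhood of $z$. Cause $k$ has no knots there, which
proves (ii). By \eqref{eq:master}, $\sum_kp_k(m_z)|b_k(m_z)|\le2D_+(m_z)$. Hence \eqref{eq:ED} and
Fatou's lemma give $E\sum_k\pi_k|B_k(z)|\le8(Kz)^{1/2}$. A second use of Fatou's lemma, along
integer $z\to\infty$, gives (iii).

A solution of (i)--(iii) thus exists almost surely. By the uniqueness already proved, the
conditional law of $y$ given $Z$ is the point mass at that solution, whatever the subsequence.
Hence $(\hat\pi-\pi)/\eps_n=y_n(0)\to y(0)$ in distribution.
\end{proof}

\subsection*{Confidence intervals}

\begin{proof}[Proof of Theorem~\ref{th:ci}]
Given the observation times, $\exp\{\frac12\sum_{i\le m}S(C_i)-A_0(m)\}$ is a supermartingale in
$m$, because $1-e^{-1}>1/2$. So with probability at least $1-\alpha/2$,
\[
 \sum_{i\le m}S(C_i)\le2\{A_0(m)+\log(2/\alpha)\}\quad\text{for all }m.
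\]
Now condition also on all the $\Delta_0^i$. This fixes $\hat m$ and $A_+(\hat m)$. The causes of
the failed subjects are independent, and subject $i$ has cause $k$ with probability
$q_i=F_k(C_i)/\{1-S(C_i)\}$. Since $\pi_k-q_i=R_k(C_i)-q_iS(C_i)$, we have
$|q_i-\pi_k|\le S(C_i)$. On the displayed event, the conditional bias of
$A_k(\hat m)/A_+(\hat m)$ is therefore bounded by the second term of $r(\hat m)$. By Hoeffding's
inequality, its deviation from its conditional mean exceeds the first term with probability at
most $\alpha/2$. This proves the coverage.

For the length we may assume $\eps_n\le1/2$. Let $m=\#\{i:S(C_i)\le\eps_n\}$. Then $A_+(m)$ is
binomial with mean $\mu\ge n\varphi(\eps_n)/2\ge\eps_n^{-2}/2$, and $EA_0(m)\le2\mu\eps_n$. By
Chebyshev's inequality, $\pr\{A_+(m)<\mu/2\}\le8\eps_n^2$. The expectation of $r(m)$ over the
complementary event is at most a constant, depending on $\alpha$, times $\eps_n$. The length is at
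most $\min\{1,2r(m)\}$, so the bound follows.

For the last claim use \eqref{eq:cube} with $J=1$ and $\delta=\eps_n/2$, for cause $k$ and one
other cause. The two values of $\pi_k$ differ by $\eps_n/20$, and the two sample distributions are
at total variation distance at most $1/2$. Under either distribution, the interval contains both
values with probability at least $1/2-2\alpha$.
\end{proof}

\end{document}
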